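# Center hyperplanes under gauge distances: a short proof of the geometrical properties

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a finite set of points in $\mathbb R^d$, each with its own gauge, and seek a hyperplane whose largest distance to them is least, possibly with prescribed points in each of its closed halfspaces. Assume that the problem is feasible with positive optimal value. Plastria and Carrizosa showed that some optimal hyperplane has at least $d+1$ active points, that is, points at maximum distance or prescribed points lying on it. For a single weighted norm, and for a single unweighted gauge without constraints, $d+1$ of these can be taken affinely independent. For smooth gauges every optimal hyperplane has these properties. We give a short, self-contained proof of these results and of the accompanying non-separation theorem. All statements on active points are read off from the fact that one linear space has dimension at most one. No approximation by smooth gauges is needed.

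**Keywords** Center hyperplane · Gauge · Finite dominating set · Linear separation

**Mathematics Subject Classification** 90C47 · 90B85 · 52A20

## 1 Introduction

Continuous location theory deals not only with point facilities but also with lines and hyperplanes [9]. When a hyperplane is judged by its largest distance to a finite set of users, an optimal one is called a *center hyperplane*. The same problem appears in data fitting as orthogonal Chebyshev approximation [3].

The problem is not convex, so it is useful to know geometrical conditions met by at least one optimal solution. In the Euclidean plane, some center line has three points at maximum weighted distance [6]. For a weighted norm in $\mathbb R^d$ and full-dimensional data, some center hyperplane has $d+1$ affinely independent points at maximum distance [5, 9]. Schöbel [10] treated hyperplanes forced through given points.

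Plastria and Carrizosa [8] extended these results to gauges that may be asymmetric and may vary from point to point, and to constraints prescribing the side on which certain points lie. They first prove a non-separation property of the projections of the farthest points. Three separate constructions then give the results on active points for smooth gauges. Finally, each result is carried over to arbitrary gauges through a sequence of smoothed problems. We know of no other proof in this generality.

In this note we keep their first step, in condensed form, and replace the other two by one lemma. Section 2 sets up the problem. Section 3 proves Theorems 2, 4, 5 and 6 of [8] under the same non-degeneracy assumption, using only compactness and linear algebra. Section 4 applies the proof to two sets that are not linearly separable.

## 2 Gauge distances and the center problem

We identify the affine function $f(x)=\langle u;x\rangle-\beta$ with the vector $(u,\beta)\in\mathbb R^{d+1}$. The norm $\|f\|$ and orthogonality of affine functions refer to the Euclidean structure of $\mathbb R^{d+1}$. A nonconstant $f$ defines the hyperplane $H(f)=\{x: f(x)=0\}$.

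Let $A\subset\mathbb R^d$ be finite and nonempty. For each $a\in A$, let $B_a$ be a compact convex set with the origin in its interior. Its gauge and dual gauge are

$$\gamma_a(x)=\min\{t\ge0: x\in tB_a\},\qquad \gamma_a^\circ(u)=\max_{x\in B_a}\langle u;x\rangle .$$

The gauge is *smooth* if $B_a$ has just one supporting hyperplane at each boundary point. For nonconstant $f$ put

$$d_a(f)=\min\{\gamma_a(x-a): x\in H(f)\},$$

and call any minimizer a *projection* of $a$ on $H(f)$. On the ball $a+tB_a$ the values of $f$ fill the interval

$$\big[\,f(a)-t\gamma_a^\circ(-u),\ f(a)+t\gamma_a^\circ(u)\,\big]. \tag{1}$$

Taking the least $t\ge 0$ for which this interval contains $0$ gives the distance formula of [7] (see [4] for norms):

$$d_a(f)=\max\left\{\frac{f(a)}{\gamma_a^\circ(-u)},\ \frac{-f(a)}{\gamma_a^\circ(u)}\right\}. \tag{2}$$

In particular $d_a$ is continuous.

Let $A^\ge$ and $A^\le$ be finite subsets of $\mathbb R^d$, which may be empty and may meet each other or $A$. An affine function is *feasible* if it is nonconstant, nonnegative on $A^\ge$ and nonpositive on $A^\le$. The constrained center hyperplanes are the $H(f)$ with $f$ optimal for

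$$\min\{\Psi(f): f\text{ feasible}\},\qquad \Psi(f)=\max_{a\in A}d_a(f). \tag{3}$$

Multiplying $f$ by a positive number affects neither feasibility nor $\Psi$. Throughout Sect. 3 we make the non-degeneracy assumption of [8].

**Assumption 1** A feasible function exists, and no feasible function vanishes on all of $A$.

## 3 Geometrical properties

### 3.1 Existence

**Theorem 1** *The set $Z$ of optimal solutions of (3) with $\|f\|=1$ is nonempty and compact, and the optimal value $r$ is positive.*

*Proof* The feasible $(u,\beta)$ with $\|u\|=1$ form a nonempty closed set. On this set $\Psi$ is continuous and, by (2), tends to infinity with $|\beta|$, uniformly in $u$. Its minimizers therefore form a nonempty compact set, whose image under $f\mapsto f/\|f\|$ is $Z$. Assumption 1 gives $r>0$. $\square$

### 3.2 Structure of optimal solutions

Write $K_a=a+rB_a$. For optimal $f$, the active distance points, active constraint points and *active points* are, respectively,

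$$D(f)=\{a\in A: d_a(f)=r\},\qquad C(f)=(A^\ge\cup A^\le)\cap H(f),\qquad Act(f)=D(f)\cup C(f).$$

The set $D(f)$ is nonempty. Since $r>0$, it is disjoint from $H(f)$, and hence from $C(f)$.

Call an affine function $h$ *near* $f$ if

- $h$ is nonconstant,
- $h$ has the sign of $f$ at each point of $A\cup A^\ge\cup A^\le$ where $f\ne0$, and
- $d_a(h)<r$ for all $a\in A\setminus D(f)$.

By continuity, these functions form a neighbourhood of $f$. Such an $h$ is feasible as soon as it satisfies the constraints at $C(f)$. If it is optimal, then $D(h)\subset D(f)$ and $C(h)\subset C(f)$. Moreover, for $h$ near $f$ and $a\in D(f)$, (1) and (2) give

$$\operatorname{sign}\big(d_a(h)-r\big)=\operatorname{sign}\ \min_{x\in K_a}f(a)h(x). \tag{4}$$

In words, $d_a(h)<r$ when $K_a$ reaches across $H(h)$, and $d_a(h)=r$ when $H(h)$ supports $K_a$.

**Theorem 2** *Let $f$ be optimal. For each $a\in D(f)$ let $p_a$ be any projection of $a$ on $H(f)$, and put $P^\ge=\{p_a: f(a)>0\}$, $P^\le=\{p_a: f(a)<0\}$. Let $g$ be an affine function that vanishes on $C(f)$ and satisfies $f(a)g(p_a)\le0$ for all $a\in D(f)$.*

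1. *One has $g(p_a)=0$ for some $a\in D(f)$. Thus no hyperplane containing $C(f)$ strictly separates $P^\ge$ from $P^\le$.*
2. *If all gauges are smooth, $g$ is a multiple of $f$. Thus no hyperplane containing $C(f)$, other than $H(f)$, separates $P^\ge$ from $P^\le$ even weakly.*

*Proof* For small $\varepsilon>0$ the function $h=f+\varepsilon g$ is near $f$ and vanishes on $C(f)$, so it is feasible. Hence $d_a(h)\ge r$ for some $a$, necessarily in $D(f)$. By (4), $f(a)h\ge0$ on $K_a$. But $p_a\in K_a$ and $f(a)h(p_a)=\varepsilon f(a)g(p_a)\le0$. So $g(p_a)=0$, and $H(h)$ supports $K_a$ at $p_a$, as does $H(f)$. If $\gamma_a$ is smooth these two hyperplanes coincide, so $g$ is a multiple of $f$. $\square$

Now let $f$ and $h$ be optimal, with $h$ near $f$. For $a\in D(f)$, choose a point $p_a$ minimizing $x\mapsto f(a)h(x)$ over $K_a$. For $a\in C(f)$, put $p_a=a$. Consider the linear space

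$$W=\{g\text{ affine}:\ \text{there is } t\in\mathbb R \text{ with } g(p_a)=t\,f(a)\text{ for all }a\in Act(f)\}. \tag{5}$$

**Lemma 3** *The pair $f,h$ can be chosen so that $\dim W\le1$ for every choice of the points $p_a$. If all gauges are smooth, any optimal $f$ will do, with $h=f$.*

*Proof* First consider any pair $f,h$ as above. By (4),

$$f(a)h(p_a)\le0\quad\text{for }a\in D(f),\quad\text{with equality exactly when }a\in D(h). \tag{6}$$

In particular, $p_a$ is a projection of $a$ on $H(h)$ for each $a\in D(h)$. A function $g\in W$ with $t\neq0$ could be scaled to have $t=-1$. It would then vanish on $C(h)$ and satisfy $h(a)g(p_a)<0$ on $D(h)$, contrary to Theorem 2(1) applied to $h$. Hence

$$g(p_a)=0\qquad\text{for all }g\in W,\ a\in Act(f). \tag{7}$$

If the gauges are smooth and $h=f$, Theorem 2(2) now gives $W\subset\mathbb Rf$.

For arbitrary gauges define, for optimal $h$,

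$$\varphi(h)=\sum_{a\in D(h)}|h(a)|,$$

and let $m=\inf_Z\varphi$. By homogeneity, $\varphi(h)\ge m\|h\|$ for every optimal $h$. Since $Z$ is compact, there are $h_k\in Z$ with $\varphi(h_k)\to m$ that converge to some $f\in Z$. For large $k$ we have $\emptyset\ne D(h_k)\subset D(f)$, so $m\ge\min_{a\in D(f)}|f(a)|>0$. Fix $\delta>0$ such that every function at distance at most $2\delta$ from $f$ is near $f$. Take for $h$ a term of the sequence with

$$\|h-f\|\le\delta,\qquad \varphi(h)<m\sqrt{1+\delta^2}. \tag{8}$$

If $\dim W\ge2$, some $g\in W$ is orthogonal to $h$ and has norm $\delta$. Both functions $h\pm g$ are near $f$, and by (7) they agree with $h$ at every $p_a$. They are therefore feasible and, by (4) and (6), optimal with $D(h\pm g)\subset D(h)$. Since both have the sign of $f$ on $D(h)$,

$$2m\sqrt{1+\delta^2}\ \le\ \varphi(h+g)+\varphi(h-g)\ \le\sum_{a\in D(h)}\big(|h(a)+g(a)|+|h(a)-g(a)|\big)=2\varphi(h).$$

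This contradicts (8). $\square$

**Theorem 4** *For arbitrary gauges, some optimal solution $f$ of (3) has the following properties. If all gauges are smooth, every optimal solution has them.*

1. *$Act(f)$ has at least $d+1$ points.*
2. *If $\gamma_a=\omega_a\nu$ for one norm $\nu$ and weights $\omega_a>0$, then $Act(f)$ lies in no hyperplane.*
3. *If $A^\ge=A^\le=\emptyset$ and all $\gamma_a$ equal one gauge $\gamma$, then $Act(f)$ lies in no hyperplane.*

*Proof* Take $f=(u,\beta)$ and $h$ as in Lemma 3, and let $n=|Act(f)|$. The space $W$ is the inverse image of a line under the linear map $g\mapsto(g(p_a))_{a\in Act(f)}$ from $\mathbb R^{d+1}$ to $\mathbb R^n$. Thus

$$1\ge\dim W\ge(d+1)-(n-1),$$

which is part 1.

In parts 2 and 3 the points $p_a$ can be chosen of the form

$$p_a=a+s+f(a)\,q\qquad(a\in Act(f)), \tag{9}$$

with vectors $s,q$ independent of $a$. To see this, let $B$ be the unit ball of $\nu$ or $\gamma$, respectively.

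- In part 2, (2) gives $r/\omega_a=|f(a)|/\nu^\circ(u)$ for $a\in D(f)$. As $B=-B$, we get $K_a=a+f(a)B/\nu^\circ(u)$. Take $s=0$ and let $q$ minimize $h$ over $B/\nu^\circ(u)$. On $C(f)$, (9) holds because $f(a)=0$.
- In part 3, $C(f)$ is empty, and on $D(f)$ the function $f$ takes only the values $\alpha^+=r\gamma^\circ(-u)>0$ and $\alpha^-=-r\gamma^\circ(u)<0$. Let $y^+$ minimize and $y^-$ maximize $h$ over $rB$, and solve the two equations $s+\alpha^\pm q=y^\pm$ for $s$ and $q$.

Suppose that a nonzero affine function $g=(v,\eta)$ vanishes on $Act(f)$. Since $f$ does not, $f$ and $g$ are linearly independent, and so are their translates $f(\cdot-s)$ and $g(\cdot-s)$. But (9) gives

$$f(p_a-s)=(1+\langle u;q\rangle)f(a),\qquad g(p_a-s)=\langle v;q\rangle f(a)\qquad(a\in Act(f)).$$

So both translates lie in $W$, contradicting Lemma 3. $\square$

### 3.3 Role of the minimizing sequence

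The function $\varphi$ jumps when a new point becomes active, and its infimum need not be attained. This is why Lemma 3 uses both a limit $f$ and a nearby term $h$.

*Example 5* Take the four points $(\pm1,\pm1)$, the maximum norm and no constraints. Then $\Psi(u,\beta)=1+|\beta|/(|u_1|+|u_2|)$, so the center lines are all the lines through the origin. If $(u,0)\in Z$ and $u_1u_2\ne0$, only two points are active and $\varphi=2(|u_1|+|u_2|)>2$. For the two coordinate axes, all four points are active and $\varphi=4$. Thus $m=2$ is not attained, and the limits of minimizing sequences give exactly the center lines with at least three active points.

### 3.4 Relation to earlier work

Theorems 1 and 2 contain Theorems 2 and 4 of [8]. Theorem 4 consists of all parts of Theorems 5 and 6 of [8]. The perturbation $f+\varepsilon g$ in Theorem 2 is due to Plastria and Carrizosa. So is the use of common projection directions for a single norm or gauge, which underlies (9).

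What we add is Lemma 3 and the deduction of Theorem 4 from it. Together they replace the three constructions of separating hyperplanes in [8, Theorem 5]. They also replace the smoothing in [8, Theorem 6], which needs auxiliary gauges adapted to each case, the duality between smoothness and strict convexity, and convergence of the optimal solutions and active sets of the perturbed problems. Our only limit is taken inside the solution set of the given problem. The analysis of the best $\beta$ as a function of $u$ [8, Lemma 1] is not needed either.

Some ingredients have classical models. The equations in (5) resemble the levelled-error equations of Chebyshev approximation [1]. The conditions $d_a\le r$ are reverse convex, and replacing such conditions by linear ones, as we do by fixing $p_a$, is familiar from reverse convex programming [2]. The comparison of $h$ with $h\pm g$ adapts the usual proof that a point of a compact set farthest from the origin is extreme.

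## 4 Application to linear separation

Let $S^\ge,S^\le\subset\mathbb R^d$ be nonempty finite sets that no hyperplane separates, even weakly, with a gauge $\gamma_a$ for each $a\in A=S^\ge\cup S^\le$. A nonconstant $f$ *misclassifies* $a$ if $a\in S^\ge$ and $f(a)<0$, or if $a\in S^\le$ and $f(a)>0$. Put $e_a(f)=d_a(f)$ in that case, and $e_a(f)=0$ otherwise. The distance to linear separability of [8] is the minimum of $\max_{a\in A}e_a(f)$ over nonconstant $f$.

**Theorem 6** *Theorems 1, 2 and 4 hold for this problem, with $A^\ge=A^\le=\emptyset$ and with $e_a$ replacing $d_a$ in the definitions of $\Psi$ and $D(f)$.*

*Proof* Each $e_a$ is the maximum of $0$ and one or both quotients in (2), so it is continuous and invariant under positive scaling. As both sets are nonempty, $\Psi$ tends to infinity with $|\beta|$, uniformly for $\|u\|=1$. As they are not separable, $\Psi>0$. This gives Theorem 1.

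Use $e_a$ also in the definition of nearness. Apart from continuity and scale invariance, Sect. 3.2 uses the form of $d_a(h)$ only for $h$ near an optimal $f$ and $a\in D(f)$. Such an $h$ misclassifies $a$, because $f$ does. So $e_a(h)=d_a(h)$, and the proofs apply unchanged. $\square$

In particular, some optimal hyperplane has at least $d+1$ misclassified points at maximum distance, and for smooth gauges every optimal hyperplane does. This is part 2 of [8, Theorem 13].

## 5 Concluding remarks

The number of active points and their affine independence, for smooth and nonsmooth gauges alike, all follow from the bound $\dim W\le1$. Smoothness serves only to make that bound valid at every optimal solution. The additional hypotheses for affine independence serve only to obtain (9). Some such hypothesis is necessary: Examples 8 and 9 of [8] show that affine independence can fail in the plane, both for one weighted asymmetric gauge and for mixed norms.
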